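\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}

\title{\textbf{The Speed Limit of Case-based Innovation Diffusion in Undirected Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a superior product can spread among case-based individuals with perfect recall, over all undirected weighted networks. If the aspiration levels of non-innovators stay a fixed distance below the incumbent's payoff, degree-weighted adoption grows by a factor of at most $Ct^\alpha$ in $t$ periods, and layered networks attain this bound up to a constant. The exponent $\alpha$ solves an explicit equation in one index $\rho$ of product and individual characteristics. For networks made of overlapping communities, and for positive semidefinite similarity matrices when $\rho\geq2$, the best exponent is also explicit and is strictly smaller. In sparse random networks that satisfy the cascade condition, with rare innovators and independent thresholds of bounded density, early adoption follows a power law and the rescaled diffusion curve converges.
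\end{abstract}

\section{Introduction}

A firm that launches a product wants to know how quickly sales can grow and which social structure lets them grow fastest. In the model of Bass (1969), adoption driven by imitation grows exponentially at first. Jin et al.\ (2019) find instead that the early growth of most handsets, automobiles and apps in their data is better described by a power of time, usually with a non-integer exponent. They leave the role of the social network as an open question.

I study this question in the model of Leung (2022), which rests on the case-based decision theory of Gilboa and Schmeidler (1995). Individuals compare an incumbent and a new product by summing all past experiences in their neighborhood, measured against an aspiration level. Leung ranks products and networks by speed when the network is complete or has a group structure. Those comparisons do not give a rate of growth, and they do not cover general networks.

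My main result solves the problem over all undirected networks, of any size and with any weights. Let $v_L<v_H$ be the payoffs of the two products and $s_p$ their similarity. Suppose everyone except the initial adopters has an aspiration level of at most $H<v_L$, and put
\begin{equation}\label{eq:rho}
\rho=\frac{v_H-H}{(1-s_p)(v_L-H)}>1,\qquad q=\frac1{1+\rho}.
\end{equation}
The largest factor by which degree-weighted adoption can grow in $t$ periods is of exact order $t^\alpha$, where $\alpha>0$ solves
\begin{equation}\label{eq:alpha}
q=\frac{\alpha^\alpha}{(1+\alpha)^{1+\alpha}}\,(1-q)^{1+\alpha}.
\end{equation}
Thus no such network sustains exponential growth. I construct networks that attain the limit. I also show that any network that keeps pace with it must mostly link individuals whose adoption dates are close to one particular ratio.

Second, I compute what homophily costs. In case-based theory a tie is a similarity, and similarity that comes from shared traits or communities has more structure than symmetry. Over all networks made of overlapping communities, the best exponent is the solution $\beta<\alpha$ of
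\begin{equation}\label{eq:beta}
\rho=(1+\beta)\exp\left(\sqrt{\frac{\beta}{\beta+2}}\;\arccos\frac{-1}{1+\beta}\right).
\end{equation}
When $\rho\geq2$, this is also the best exponent over all positive semidefinite similarity matrices.

Third, power laws arise without any design. Consider a sparse random network that satisfies the cascade condition of Watts (2002), with rare innovators and independent adoption thresholds of bounded density. I show that early adoption is asymptotically a power of time, identify the exponent, and prove that the rescaled diffusion curve has a limit. Whether a radical or an incremental innovation has the larger exponent can depend on the density of the network.

The closest network-free result is that of Morris (2000), who shows that myopic contagion cannot spread from a finite set when thresholds exceed one half. P\k{e}ski (2021) extends his argument to random thresholds. These results concern whether contagion occurs. I weight Morris's count of ties by adoption dates, which gives the sharp speed at every threshold below one half. Kreindler and Young (2014) and Arieli et al.\ (2020) give network-free upper bounds on waiting times under noisy best responses, and Montanari and Saberi (2010) compare topologies in that setting. Here there is no noise, and memory bounds waiting times from below. Jin et al.\ (2019) and Abella, San Miguel and Ramasco (2023) obtain power laws from switching or revision rates that are specified to decay like $1/t$. Here everyone reconsiders in every period. To my knowledge, neither \eqref{eq:alpha} nor \eqref{eq:beta} has been derived before as a limit on diffusion.

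Section 2 describes the model. Section 3 derives the speed limit, Section 4 treats homophily, and Section 5 turns to random networks and product comparisons. Section 6 concludes. All proofs are in the Appendix.

\section{Model Setup}

The model is Leung's, with a general undirected network.

\paragraph{Individuals} There are $N$ individuals. The network is a symmetric matrix $S=(s_{i,j})$ with $s_{i,i}=1$ and $s_{i,j}\in[0,1]$. Individual $i$ has degree $d_i=\sum_js_{i,j}$ and aspiration level $H_i$. A case $(j,p',v)$ records that $j$ obtained payoff $v$ from product $p'$. Given the list $C_t$ of cases available in period $t$, individual $i$ evaluates product $p$ by
\[
U_i^t(p)=\sum_{(j,p',v)\in C_t}s_{i,j}\,s_{p,p'}\,(v-H_i).
\]

\paragraph{Products} The incumbent $p_c$ pays $v_L$ and the new product $p_n$ pays $v_H>v_L$. Each product has similarity one with itself, while $s_{p_n,p_c}=s_p\in(0,1)$ and $s_{p_c,p_n}=0$. An individual is either an \emph{innovator}, with $v_L<H_i\leq v_H$, or a \emph{follower}, with $H_i<v_L$. The \emph{threshold} $q_i$ of a follower is given by \eqref{eq:rho} with $H_i$ in place of $H$. It lies in $(0,\frac12)$ and decreases in $H_i$.

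\paragraph{Cases and Timeline} Everyone consumes $p_c$ in period $0$. In period $t\geq1$, the list $C_t$ holds one case for each individual and each earlier period. Individual $i$ chooses $p_n$ exactly when $U_i^t(p_n)>U_i^t(p_c)$. I write $T_i\in\{1,2,\dots,\infty\}$ for the first period in which she does so.

\paragraph{Discussions} In Sections 3 and 4, I fix the products and a level $H<v_L$. A \emph{market} is any finite population and network with at least one innovator, in which every follower has $H_i\leq H$, that is, $q_i\geq q$. In Leung's notation, $H$ is $H_{N_2}$. Let $D_1$ be the total degree of the innovators. I measure diffusion by the \emph{reach}
\[
R_t=\frac1{D_1}\sum_{i:T_i\leq t}d_i .
\]
With equal degrees, $R_t$ is the number of adopters per innovator. In general, the number of adopters is at most $D_1R_t$. Some weighting is needed, since an innovator at the center of a large star can convert arbitrarily many followers at once.\footnote{The upper bounds in Propositions \ref{prop:limit} and \ref{prop:homophily} also hold for first purchases under individual payoffs $v_{Hj}\leq v_H$. Their proofs use only that \eqref{eq:rule} holds at $t=T_i$, which remains true.}

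\section{Adoption Dynamics and the Speed Limit}

I first express choices in terms of adoption dates. Write $x^+=\max\{x,0\}$. The absence of switching back in the next Lemma is due to Leung (2022).

\begin{lemma}\label{lem:rule}
Innovators adopt in period $1$, and nobody returns to the incumbent. For each period $t\geq1$, a follower has $T_i\leq t$ if and only if
\begin{equation}\label{eq:rule}
\sum_js_{i,j}\left(1-\frac{T_j}{t}\right)^+>q_id_i .
\end{equation}
\end{lemma}

Only ratios of dates enter \eqref{eq:rule}. Someone who first hears of the product late has a large stock of incumbent cases, and needs proportionally longer to outweigh them.

\begin{proposition}\label{prop:limit}
Equation \eqref{eq:alpha} has a unique solution $\alpha>0$. There are constants $c,C>0$, depending only on $\rho$, such that:
\begin{enumerate}
\item In every market, $R_t\leq Ct^\alpha$ for all $t\geq1$.
\item For every horizon $\bar t$, some market with equal degrees has $R_t\geq ct^\alpha$ for all $t\leq\bar t$.
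\item Let $r^*=\alpha(1-q)/(1+\alpha)$, $c',\delta>0$ and $\bar t\geq2$. Suppose a market has $R_t\geq c't^\alpha$ for all $t\leq\bar t$. If a pair $(i,j)$ is drawn with probability proportional to $s_{i,j}T_i^{-\alpha}$, then
\[
\Pr\left(\left|\frac{\min\{T_i,T_j\}}{\max\{T_i,T_j\}}-r^*\right|>\delta\right)\leq\frac{C'}{\log\bar t},
\]
where $C'$ depends only on $\rho$, $c'$ and $\delta$.
\end{enumerate}
\end{proposition}

The result reflects a conflict between learning and passing on. A tie to a later adopter lets an individual spread the product, but until she adopts, it supplies her with incumbent cases. Suppose her earlier neighbors adopt at a fraction $r$ of her own date. By \eqref{eq:rule}, each unit of ties to them supports at most $(1-q-r)/q$ units of ties to later adopters. Time is multiplied by $1/r$ in the process, and the best compromise is
\[
\alpha=\max_{0<r<1-q}\frac{\log\big((1-q-r)/q\big)}{\log(1/r)} .
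\]
Part 1 says that no use of hubs, unequal weights or staggered dates improves on it.

The networks in part 2 are chains of cohorts, with the innovators in the first. Cohort sizes grow by a factor of about $\rho/(1+\alpha)$. Consecutive cohorts are completely linked, and there are no ties within a cohort. These links are wide bridges in the sense of Centola and Macy (2007). Part 3 shows that their timing is necessary for attaining the limit.

If innovators hold a share $\varepsilon$ of total degree, reaching a share $m$ therefore takes at least $(m/(C\varepsilon))^{1/\alpha}$ periods. Payoff, similarity and aspiration affect the limit only through $\rho$, in which $\alpha$ is increasing. Faster than linear growth can be sustained exactly when $\rho>2+2\sqrt2$. As $q\uparrow\frac12$, the exponent vanishes, in line with Morris's bound.

\section{Homophily and Diffusion}

In the networks just described, two individuals with the same neighbors are not linked to each other. This is implausible if ties reflect resemblance, so I consider two narrower classes.

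Call $S$ a \emph{community network} if $s_{i,j}=\sum_hw_{i,h}w_{j,h}$ for finitely many communities $h$ and memberships $w_{i,h}\geq0$. Communities may overlap, and may have any size, including one. Leung's complete network belongs to this class. So does his homophily network when ties within groups are the stronger ones.

Every community network is positive semidefinite. The class of positive semidefinite networks also contains the similarity functions $e^{-\|x_i-x_j\|}$ and $e^{-\|x_i-x_j\|^2}$, for characteristics $x_i$ in a Euclidean space of any dimension.

\begin{proposition}\label{prop:homophily}
Equation \eqref{eq:beta} has a unique solution $\beta>0$, and $\beta<\alpha$.
\begin{enumerate}
\item There is $C$, depending only on $\rho$, such that $R_t\leq Ct^\beta\log(2t)$ for all $t\geq1$ in every market with a community network. If $\rho\geq2$, the same holds for every positive semidefinite network.
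\item For every $\sigma\in(0,\beta)$ there is $c>0$ such that, for every horizon $\bar t$, some market with a community network and equal degrees has $R_t\geq ct^\sigma$ for all $t\leq\bar t$.
\end{enumerate}
\end{proposition}

The condition $\rho\geq2$ holds whenever $s_p\geq\frac12$. Some rounded values are:
\[
\begin{array}{c|cccc}
\rho&2&5&10&20\\\hline
\alpha&0.23&1.05&2.43&5.21\\
\beta&0.10&0.66&1.67&3.74
\end{array}
\]

A community that links early members to late members also links members who adopt at about the same time. Those ties carry incumbent cases and little else. The best community spreads its members' dates over an interval, with a density found in the proof. Leung shows that strengthening within-group ties slows diffusion in one family of networks, and Coupechoux and Lelarge (2015) study cascade conditions with random overlapping communities. Proposition \ref{prop:homophily} gives the loss in speed that remains when communities are arranged optimally.\footnote{Exponentially weighted functionals like the one in the proof are used for reaction--diffusion fronts by Muratov (2004). Bounding a pair interaction below by a positive definite function is the linear programming method of Delsarte; see Cohn and Elkies (2003).}

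\section{Random Networks and Product Specifications}

I now drop the bound $H$ and draw types independently of each other and of the network. Each individual is an innovator with probability $\varepsilon$. Otherwise she is a follower whose threshold has distribution function $G$, with a density bounded by $L$. Since thresholds are below $\frac12$, we have $L\geq2$. Growth remains polynomial even though thresholds may be arbitrarily small.

\begin{lemma}\label{lem:iid}
In every network, $\Pr(T_i\leq t)\leq\varepsilon\,(Lt^{L-1}-1)/(L-1)$ for all $i$ and $t\geq1$.
\end{lemma}

\subsection{The Diffusion Curve}

Let $(\pi_k)$ be a distribution of the number of neighbors, with positive mean and finite variance. Define $K$ by $\Pr(K=k-1)=k\pi_k/\sum_ll\pi_l$. Consider graphs that converge locally, as $N\to\infty$, to the branching tree in which the root has $k$ children with probability $\pi_k$ and every other vertex has an independent copy of $K$ children. Sparse Erd\H{o}s--R\'enyi graphs and random regular graphs are examples (van der Hofstad, 2024). Board and Meyer-ter-Vehn (2021) use such limits to study Bayesian adoption.

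Give each link the weight $s\in(0,1]$, and let $m_\varepsilon(t)$ be the limit of the expected share of adopters in period $t$. With $d=K+1+1/s$ and an independent $\tilde q\sim G$, put
\[
\Lambda(\sigma)=\E\left[K\big((1-\tilde qd)^+\big)^\sigma\right],\qquad\sigma>0.
\]
The \emph{cascade condition} is $\Lambda(0+)>1$. Under it, $\Lambda$ falls strictly and continuously to zero, so $\Lambda(\eta)=1$ for a unique $\eta>0$.

\begin{proposition}\label{prop:random}
Suppose $G$ has a bounded density and the cascade condition holds. There are $c>0$ and a continuous nondecreasing function $\Phi$, with $\Phi(\tau)\sim c\tau^\eta$ as $\tau\downarrow0$, such that:
\begin{enumerate}
\item $m_\varepsilon(t)/(\varepsilon t^\eta)\to c$ whenever $t\to\infty$ and $\varepsilon t^\eta\to0$.
\item For each $\tau>0$, $m_\varepsilon(\lfloor\tau\varepsilon^{-1/\eta}\rfloor)\to\Phi(\tau)$ as $\varepsilon\to0$.
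\end{enumerate}
\end{proposition}

Part 1 is the growth law reported by Jin et al.\ (2019), with an exponent computed from the product, the aspiration levels and the network. By part 2, takeoff occurs on the time scale $\varepsilon^{-1/\eta}$. When innovators are rare, the product with the larger exponent thus reaches any sufficiently small fixed market share first.

\subsection{Radical and Incremental Innovations}

\begin{corollary}\label{cor:product}
Let the network be random $k$-regular with $s=1$, and let $v_L-H_i$ be uniform on $(0,1)$ for followers. If $v_H-v_L>1-s_p$, then
\[
\eta\to\frac{v_H-v_L}{1-s_p}-1\quad\text{as }k\to\infty .
\]
The radical product $(v_H-v_L,s_p)=(2,0.5)$ has a larger exponent than the incremental product $(0.1,0.95)$ when $k$ is large, and a smaller one when $k=3$.
\end{corollary}

In a dense network, one adopter moves only those neighbors who are barely satisfied with the incumbent, and they respond strongly to the payoff gain. In a sparse network, one adopter can also move well-satisfied neighbors, for whom similarity matters more. The two forces that Leung associates with early and late diffusion can therefore each govern takeoff, depending on the network.

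\section{Conclusion}

Under perfect recall, case-based diffusion in undirected networks has a polynomial speed limit. I have computed its exponent for general networks and for community networks, and derived the actual power law in sparse random networks. Two questions remain. For $1<\rho<2$, my results only place the best exponent for positive semidefinite networks in $[\beta,\alpha]$. And the constructions in Sections 3 and 4 choose the positions of the innovators, so they do not identify the fastest network for a designer who cannot observe types.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abella, D., M. San Miguel and J. J. Ramasco (2023). Aging in binary-state models: The threshold model for complex contagion. \emph{Physical Review E} 107, 024101.

Arieli, I., Y. Babichenko, R. Peretz and H. P. Young (2020). The speed of innovation diffusion in social networks. \emph{Econometrica} 88, 569--594.

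Bass, F. M. (1969). A new product growth for model consumer durables. \emph{Management Science} 15, 215--227.

Board, S. and M. Meyer-ter-Vehn (2021). Learning dynamics in social networks. \emph{Econometrica} 89, 2601--2635.

Centola, D. and M. Macy (2007). Complex contagions and the weakness of long ties. \emph{American Journal of Sociology} 113, 702--734.

Cohn, H. and N. Elkies (2003). New upper bounds on sphere packings I. \emph{Annals of Mathematics} 157, 689--714.

Coupechoux, E. and M. Lelarge (2015). Contagions in random networks with overlapping communities. \emph{Advances in Applied Probability} 47. arXiv:1303.4325.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.

Gilboa, I. and D. Schmeidler (1995). Case-based decision theory. \emph{Quarterly Journal of Economics} 110, 605--639.

van der Hofstad, R. (2024). \emph{Random Graphs and Complex Networks}, Vol.\ 2. Cambridge University Press.

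Jin, C., C. Song, J. Bjelland, G. Canright and D. Wang (2019). Emergence of scaling in complex substitutive systems. \emph{Nature Human Behaviour} 3, 837--846.

Krein, M. G. (1940). Sur le probl\`eme du prolongement des fonctions hermitiennes positives et continues. \emph{Doklady Akademii Nauk SSSR} 26, 17--22.

Kreindler, G. E. and H. P. Young (2014). Rapid innovation diffusion in social networks. \emph{PNAS} 111, 10881--10888.

Leung, B. T. K. (2022). Innovation diffusion among case-based decision-makers. arXiv:2203.05785.

Montanari, A. and A. Saberi (2010). The spread of innovations in social networks. \emph{PNAS} 107, 20196--20201.

Morris, S. (2000). Contagion. \emph{Review of Economic Studies} 67, 57--78.

Muratov, C. B. (2004). A global variational structure and propagation of disturbances in reaction-diffusion systems of gradient type. \emph{Discrete and Continuous Dynamical Systems B} 4, 867--892.

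P\k{e}ski, M. (2021). Fuzzy conventions. arXiv:2108.13474.

Watts, D. J. (2002). A simple model of global cascades on random networks. \emph{PNAS} 99, 5766--5771.
\par\endgroup

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:rule}}
\begin{proof}
Let $n_j^t\leq t-1$ count the periods before $t$ in which $j$ consumed $p_n$. Then
\[
U_i^t(p_n)-U_i^t(p_c)=\sum_js_{i,j}\left[n_j^t(v_H-H_i)-(1-s_p)(t-n_j^t)(v_L-H_i)\right].
\]
This is positive for an innovator. For a follower it is positive exactly when $\sum_js_{i,j}n_j^t/t>q_id_i$. Suppose nobody has switched back up to and including period $t$. Then $n_j^u/u=(1-T_j/u)^+$ for $u\leq t+1$, which is nondecreasing in $u$. Hence nobody switches back in period $t+1$, and the Lemma follows by induction.
\end{proof}

The same argument applies to the remaining individuals if some are held at the incumbent forever. By induction on $t$ in \eqref{eq:rule}, doing so makes nobody adopt earlier.

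\subsection{Building Markets from Cohorts}

\begin{lemma}\label{lem:cohort}
Let $F$ be a finite, symmetric, nonnegative rational matrix with row sums $F_k>0$. Let $t_k\geq1$ be integers, at least one equal to $1$, such that
\begin{equation}\label{eq:cohort}
\sum_lF_{kl}\left[(1-t_l/t_k)^+-q\right]>0\quad\text{whenever }t_k>1 .
\end{equation}
Then some market with equal degrees has $R_t\geq\sum_{k:t_k\leq t}F_k\big/\sum_{k:t_k=1}F_k$ for all $t$. If $F$ is a sum of matrices $ww^\top$ with $w\geq0$, its network is a community network.
\end{lemma}

\begin{proof}
Scale $F$ to have even integer entries, and take a large integer $M$. Cohort $k$ has $MF_k$ members. They are innovators if $t_k=1$, and have aspiration level $H$ otherwise. For distinct individuals in cohorts $k$ and $l$, set
\[
s_{i,j}=\frac{F_{kl}}{F_kF_l}\quad(k\neq l),\qquad s_{i,j}=\frac{MF_{kk}}{F_k(MF_k-1)}\quad(k=l).
\]
These weights lie in $[0,1]$. Apart from her own weight of one, a member of cohort $k$ puts total weight $MF_{kl}/F_k$ on cohort $l$, so all degrees equal $M+1$. For large $M$, \eqref{eq:cohort} gives $\frac M{F_k}\sum_lF_{kl}(1-t_l/t_k)^+>q(M+1)$ whenever $t_k>1$. By Lemma \ref{lem:rule} and induction on $t_k$, cohort $k$ adopts by period $t_k$.

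Finally, $S$ is the sum of the block matrix with entries $F_{kl}/(F_kF_l)$, nonnegative constant blocks on the cohorts, and a nonnegative diagonal matrix. This proves the last claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:limit}}
\begin{proof}
The right-hand side of \eqref{eq:alpha} is $\max_{r\in[0,1]}r^\alpha(1-q-r)$, attained only at $r^*$. As $\alpha$ increases from $0$, this maximum falls strictly and continuously from $1-q>q$ to $0$. So $\alpha$ is unique. With $g(r)=(1-q-r)/q$ and $\gamma=g(r^*)$,
\begin{equation}\label{eq:tangent}
r^\alpha g(r)\leq1\ \text{ on }[0,1],\ \text{ with equality only at }r^*,\qquad\gamma=(r^*)^{-\alpha}>1 .
\end{equation}

Let $\lambda\geq0$ be any function of dates with $\lambda(\infty)=0$. For an adopter $i$, the sum $\sum_js_{i,j}[1-q^{-1}(1-T_j/T_i)^+]$ equals $d_i$ if she is an innovator. By \eqref{eq:rule}, it is negative if she is a follower. Therefore
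\begin{equation}\label{eq:key}
\sum_{i:T_i<\infty}\sum_js_{i,j}\,\lambda(T_i)\left[1-\frac1q\Big(1-\frac{T_j}{T_i}\Big)^+\right]\leq\lambda(1)D_1 .
\end{equation}
As $S$ is symmetric, the left-hand side equals $\frac12\sum_{i,j}s_{i,j}\Psi(T_i,T_j)$. Here $\Psi$ is symmetric, $\Psi(\infty,\infty)=0$, and otherwise
\[
\Psi(u,v)=\lambda(u)-g(u/v)\lambda(v)\qquad(u\leq v).
\]

\emph{Part 1.} Let $B=4/(\gamma-1)$. Choose an open neighborhood of $r^*$ on which $B(g-1)\geq2$. On the rest of $(0,1]$, \eqref{eq:tangent} gives $r^{-\alpha}-g(r)\geq h_0$ for some $h_0>0$. Put $C=\max\{B+1,(2B+2)/h_0\}$. Take $\lambda(u)=C(t/u)^\alpha-B$ for $u\leq t$, and $\lambda(u)=0$ for $u>t$.

If $u\leq t<v$, then $\Psi(u,v)\geq C-B\geq1$. If $u\leq v\leq t$ and $r=u/v$, then
\[
\Psi(u,v)=C(t/v)^\alpha\big(r^{-\alpha}-g(r)\big)+B\big(g(r)-1\big)\geq2 .
\]
Indeed, inside the neighborhood the first term is nonnegative and the second is at least $2$. Outside it the first is at least $2B+2$ and the second at least $-2B$, since $g\geq-1$. Thus $\Psi(u,v)\geq\mathbf 1\{u\leq t\}+\mathbf 1\{v\leq t\}$ for all $u,v$, and \eqref{eq:key} gives $\sum_{i:T_i\leq t}d_i\leq Ct^\alpha D_1$.

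\emph{Part 2.} Let $t_0=1$ and $t_k=\lfloor t_{k-1}/r^*\rfloor+1$. Then $t_{k-1}/t_k<r^*$ and $t_k\leq(r^*)^{-k}/(1-r^*)$. Choose $n$ with $t_n>\bar t$, and a rational $\gamma'$ with $\gamma\leq\gamma'<g(t_{k-1}/t_k)$ for $1\leq k\leq n$. Set $F_{k,k+1}=F_{k+1,k}=(\gamma')^k$ for $0\leq k<n$, and all other entries to zero. The choice of $\gamma'$ gives \eqref{eq:cohort}. For $t_k\leq t<t_{k+1}$ with $k<n$, Lemma \ref{lem:cohort} yields
\[
R_t\geq\gamma^k=(r^*)^{-k\alpha}\geq\big(r^*(1-r^*)\big)^\alpha t^\alpha .
\]

\emph{Part 3.} Take $\lambda(u)=u^{-\alpha}$, so that $\Psi(u,v)=u^{-\alpha}(1-r^\alpha g(r))\geq0$ with $r=u/v\leq1$. By \eqref{eq:tangent}, the last factor is at least some $\kappa>0$ when $|r-r^*|>\delta$. By \eqref{eq:key}, the sum of $s_{i,j}T_i^{-\alpha}$ over such pairs is at most $2D_1/\kappa$. The sum over all pairs is
\[
\sum_id_iT_i^{-\alpha}=D_1\int_1^\infty\alpha t^{-\alpha-1}R_{\lfloor t\rfloor}\,dt\geq D_1\,\alpha c'2^{-\alpha}\log\bar t .
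\]
Dividing gives the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:homophily}}
\begin{proof}
For $\sigma>0$, define
\[
a=\frac\sigma2,\quad b=a+1,\quad\omega=\sqrt{ab},\quad\ell=\frac1\omega\arccos\frac{-1}{1+\sigma},\quad E=e^{a\ell},\quad\theta=\frac1{1+(1+\sigma)E}.
\]
Then $\omega\ell<\pi$, $\sin\omega\ell=2\omega/(1+\sigma)$ and $a^2+\omega^2=a(1+\sigma)$. Also $\log E=2\arctan(\xi)/\xi$ with $\xi=\sqrt{1+2/\sigma}$, so $E$ increases with $\sigma$ from $1$ to $e^{\pi/2}$. Equation \eqref{eq:beta} says that $\theta=q$ at $\sigma=\beta$, and so it has a unique solution.

Steps 1 and 2 show that, for arbitrary dates $T_i\in[1,\infty]$,
\begin{equation}\label{eq:star}
\sum_{i:T_i<\infty}\sum_js_{i,j}T_i^{-\sigma}\left[\theta-(1-T_j/T_i)^+\right]\geq0
\end{equation}
if $S$ is a community network, or if $S$ is positive semidefinite and $\sigma\geq0.1$. Terms with $T_j=\infty$ are nonnegative. Passing to a principal submatrix, I may assume that all dates are finite.

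\medskip\noindent\emph{Step 1: a single community.} For a probability measure $\mu$ on $[0,\infty)$, representing log dates, let
\[
z(y)=\int(1-e^{y'-y})^+\mu(dy'),\qquad Q(\mu)=\int e^{-\sigma y}\big(\theta-z(y)\big)\,\mu(dy).
\]
I show that $Q\geq0$. Summing over communities then gives \eqref{eq:star} for community networks.

The function $z$ is Lipschitz with values in $[0,1]$. It satisfies $z(0)=0$ and $z(y)+z'(y)=\mu([0,y])\leq1$ almost everywhere. Integration by parts gives
\begin{equation}\label{eq:Q}
Q(\mu)=\int_0^\infty e^{-\sigma y}(z+z')\big(z'+\sigma(\theta-z)\big)\,dy .
\end{equation}
On $[0,\ell]$ define
\[
z_*(y)=\theta+\theta e^{ay}\Big(\frac a\omega\sin\omega y-\cos\omega y\Big),\qquad f(y)=\cos\omega y+\frac b\omega\sin\omega y .
\]
Differentiation shows that
\begin{gather*}
z_*'=\frac{\theta a(1+\sigma)}\omega e^{ay}\sin\omega y,\qquad z_*''=\sigma z_*'+a(1+\sigma)(\theta-z_*),\\
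(z_*+z_*')'=\theta a(1+\sigma)e^{ay}f .
\end{gather*}
Thus $z_*$ increases strictly from $0$ to $z_1=\theta(1+E)$, and
\begin{equation}\label{eq:paste}
z_*'(\ell)=\sigma\theta E=\sigma(z_1-\theta)=1-z_1 .
\end{equation}
Moreover $f(0)=f(\ell)=1$ and $\omega\ell<\pi$, so $f>0$ on $[0,\ell]$. Hence $z_*+z_*'$ is the distribution function of a probability measure $\mu_*$ on $[0,\ell]$, with density proportional to $e^{ay}f(y)$. The function $z$ associated with $\mu_*$ equals $z_*$ on $[0,\ell]$.

Define $P$ on $[0,z_1]$ by $P(z_*(y))=z_*'(y)$, and put
\[
W(z)=\begin{cases}P(z)^2/\sigma-z(\theta-z),&0\leq z\leq z_1,\\ z-\theta,&z_1\leq z\leq1.\end{cases}
\]
The equation for $z_*''$ gives $W'=2P+z+\sigma(\theta-z)$ on $[0,z_1]$. By \eqref{eq:paste}, the two branches agree in value and slope at $z_1$. Also $W(0)=0$. Expanding,
\begin{multline*}
(z+z')\big(z'+\sigma(\theta-z)\big)-\big(W'(z)z'-\sigma W(z)\big)\\
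=\begin{cases}(z'-P(z))^2,&z\leq z_1,\\(1-z-z')\big(\sigma(z-\theta)-z'\big),&z\geq z_1.\end{cases}
\end{multline*}
The second expression is nonnegative, because $z'\leq1-z\leq\sigma(z-\theta)$ when $z\geq z_1$. The subtracted term, multiplied by $e^{-\sigma y}$, is the derivative of $e^{-\sigma y}W(z(y))$ and integrates to zero. So \eqref{eq:Q} gives $Q(\mu)\geq0$. For $\mu_*$, the first expression vanishes before $\ell$ and the second after $\ell$. Hence $Q(\mu_*)=0$.

\medskip\noindent\emph{Step 2: positive semidefinite networks.} Let
\[
\psi(y)=2\theta\cosh ay-e^{-a|y|}(1-e^{-|y|}).
\]
Symmetrizing gives $Q(\mu)=\frac12\iint e^{-a(y+y')}\psi(y-y')\,\mu(dy)\mu(dy')$. Likewise, the left-hand side of \eqref{eq:star} is
\[
\tfrac12\sum_{i,j}s_{i,j}(T_iT_j)^{-a}\,\psi(\log T_i-\log T_j).
\]
It suffices to find a positive definite function $\phi\leq\psi$ on $\mathbb R$. Replacing $\psi$ by $\phi$ cannot raise the sum, as $s_{i,j}\geq0$. The resulting sum is the trace of a product of two positive semidefinite matrices, and so is nonnegative.

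For continuous $h$ on $[0,\ell]$, write $I(h)=\iint\psi(y-y')h(y)h(y')\,dy\,dy'$. By Step 1, $I(h)\geq0$ for $h\geq0$, and $I(f)=0$. For an arbitrary $h$ and small $\delta>0$, both $f\pm\delta h$ are nonnegative. Hence $2\delta^2I(h)=I(f+\delta h)+I(f-\delta h)\geq0$, and the kernel $\psi(y-y')$ is positive semidefinite on $[0,\ell]$.

By Krein's (1940) extension theorem, a continuous function with this property agrees on $[-\ell,\ell]$ with a continuous positive definite function $\phi$ on $\mathbb R$. Taking the real part, $\phi$ is real and even, with $\phi\leq\phi(0)=2\theta$. I check $\phi\leq\psi$ on the two remaining ranges.

\emph{The range $[\ell,2\ell]$.} Extend $f$ by zero. The Cauchy--Schwarz inequality for the kernel $\phi(y-y')$ gives $|(\phi*f)(y)|^2\leq\phi(0)I(f)=0$ for every $y$. Since $f'(0+)=b$ and $f'(\ell-)=-b$, we have, as distributions,
\[
f''+\omega^2f=\delta_0'+b\,\delta_0-\delta_\ell'+b\,\delta_\ell ,
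\]
where $\delta_y$ is the unit mass at $y$. Convolving with $\phi$ gives $(\phi'+b\phi)(y+\ell)=(\phi'-b\phi)(y)$. For $0<y<\ell$, the right-hand side equals $(\psi'-b\psi)(y)$. Using $1-\theta=\theta(1+\sigma)E$, we find for $y>0$ that
\begin{align*}
(\psi'+b\psi)(y+\ell)&=(1-\theta)e^{ay}-\theta(1+\sigma)e^{-ay},\\
(\psi'-b\psi)(y)&=-\theta e^{ay}+(1-\theta)(1+\sigma)e^{-ay}-2be^{-by}.
\end{align*}
So $\chi(y)=(\psi-\phi)(y+\ell)$ satisfies $\chi(0)=0$ and, on $(0,\ell)$,
\[
\chi'+b\chi=e^{-ay}\left[e^{\sigma y}+(2+\sigma)e^{-y}-(1+\sigma)\right]>0 .
\]
The inequality holds because $e^{\sigma y}+\sigma e^{-y}\geq1+\sigma$. Thus $\chi\geq0$ on $[0,\ell]$.

\emph{The range $[2\ell,\infty)$.} It is enough that $\psi(y)\geq2\theta$, which is equivalent to $(e^{ay}-1)^2/(1-e^{-y})\geq1/\theta$. The left-hand side increases in $y$, since $(e^{ay}-1)/y$ increases and $(1-e^{-y})/y$ decreases. As $2\ell\leq2\pi/\sigma$, it suffices to have
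\[
(E^2-1)^2\geq\big(1+(1+\sigma)E\big)\min\{1,2\pi/\sigma\}.
\]
At $\sigma=0.1$ we have $1.80<E<1.81$. For $0.1\leq\sigma\leq1$, therefore, $E^3-2E>2$, which gives $(E^2-1)^2>1+2E$ as required. For $\sigma\geq1$ we have $3.3<E<5$. The left-hand side then exceeds $97$, and the right-hand side is at most $2\pi(1+2E)<70$. This completes the proof of \eqref{eq:star}.

\medskip\noindent\emph{Step 3: part 1 and $\beta<\alpha$.} At $\sigma=0.1$ we have $(1+\sigma)E<2$, so $\rho\geq2$ implies $\beta>0.1$. Under either hypothesis of part 1, \eqref{eq:star} thus holds for all $\sigma>\beta$. Multiply \eqref{eq:key}, with $\lambda(u)=u^{-\sigma}$, by $q$ and subtract \eqref{eq:star}. This gives $(q-\theta)\sum_id_iT_i^{-\sigma}\leq qD_1$. Since $1/\theta-1/q\geq\sigma-\beta$,
\[
R_t\leq\frac{q\,t^\sigma}{q-\theta}\leq\Big(1+\frac1{q(\sigma-\beta)}\Big)t^\sigma .
\]
Taking $\sigma=\beta+1/\log(2t)$ proves part 1.

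At $\sigma=\beta$ we have $\psi(y)=qe^{a|y|}(1-r^\beta g(r))$ with $r=e^{-|y|}$. If $\beta\geq\alpha$, then \eqref{eq:tangent} makes $\psi$ positive almost everywhere, contradicting $I(f)=0$.

\medskip\noindent\emph{Step 4: part 2.} Fix $\sigma<\beta$, so that $\theta>q$. As $Q(\mu_*)=0$,
\[
\iint e^{-\sigma y}\left[(1-e^{y'-y})^+-q\right]\mu_*(dy)\mu_*(dy')>0 .
\]
The integrand is continuous. Approximating $\mu_*$ on a grid, we obtain $\delta>0$ with $\zeta=e^{\sigma\delta}$ rational, and positive rationals $w_0,\dots,w_m$, such that
\begin{equation}\label{eq:grid}
\sum_{u,v=0}^m\zeta^{-u}w_uw_v\left[(1-e^{(v-u)\delta})^+-q\right]>0 .
\end{equation}
Set $w_u=0$ for other $u$. Take $n\geq\delta^{-1}\log\bar t$, let $t_k=\lceil e^{k\delta}\rceil$ for $k\geq0$, and define
\[
F_{kl}=\sum_{h=0}^n\zeta^hw_{k-h}w_{l-h}\qquad(0\leq k,l\leq n).
\]
For $m\leq k\leq n$, the left-hand side of \eqref{eq:cohort} is at least
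\[
\zeta^k\sum_{u,v=0}^m\zeta^{-u}w_uw_v\left[(1-t_{k-u+v}/t_k)^+-q\right],
\]
because the added terms, those with $k-u+v>n$, are negative. As $k\to\infty$, the double sum tends to the one in \eqref{eq:grid}. So \eqref{eq:cohort} holds for $k\geq k_0$, where $k_0$ does not depend on $n$. Reset $t_k=1$ for $k<k_0$, which preserves these inequalities.

The row sums satisfy $w_0^2\zeta^k\leq F_k\leq(\sum_uw_u)^2\zeta^k$. For $t\leq\bar t$, the cohort $k=\lfloor\delta^{-1}\log t\rfloor$ has $t_k\leq t$ and $\zeta^k\geq t^\sigma/\zeta$. Lemma \ref{lem:cohort} now gives $R_t\geq ct^\sigma$, with $c$ independent of $\bar t$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:iid}}
\begin{proof}
Let $T_j^{(i)}\geq T_j$ be the dates when $i$ is held at the incumbent. They are independent of her type, and the two processes coincide until she adopts. So a follower $i$ has $T_i\leq t$ exactly when \eqref{eq:rule} holds with the dates $T_j^{(i)}$. Put $P_t=\max_i\Pr(T_i\leq t)$. Since $G(x)\leq Lx$,
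\[
P_t\leq\varepsilon+\frac Lt\sum_{u=1}^{t-1}P_u .
\]
The increasing function $\bar P(t)=\varepsilon(Lt^{L-1}-1)/(L-1)$ satisfies $\bar P(t)=\varepsilon+\frac Lt\int_1^t\bar P$. Induction gives $P_t\leq\bar P(t)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:random}}
\begin{proof}
\emph{Step 1: recursion.} A choice in period $t$ depends only on the marked graph within distance $t$. So $m_\varepsilon(t)$ is the probability that the root of the limiting tree adopts by $t$. For the distribution function $x$ of a date in $(0,\infty]$, let $T_1,T_2,\dots$ be independent draws from $x$, put $\xi_j=(1-T_j/t)^+$, and define
\[
\cT x(t)=\E\,G\Big(\frac1d\sum_{j=1}^K\xi_j\Big),\qquad
\cL x(t)=\E\sum_{j=1}^KG\Big(\frac{\xi_j}d\Big)=\int_0^1\kappa(r)\,x(rt)\,dr .
\]
Here $\kappa(r)=\E[\frac KdG'(\frac{1-r}d)]\leq L$ and $\int_0^1\kappa(r)r^\sigma dr=\Lambda(\sigma)$. The integral extends $\cL$ to locally bounded functions. Define $\cT_0,\cL_0,\Lambda_0$ in the same way for the root, replacing $(K,d)$ by $(K_0,K_0+1/s)$ with $K_0\sim\pi$.

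Let $x_\varepsilon$ be the distribution function of the date of a non-root vertex whose parent is held at the incumbent. Until a vertex adopts, the subtrees of its children evolve independently, as if it were held. By Lemma \ref{lem:rule}, for integers $n\geq1$,
\begin{equation}\label{eq:rec}
x_\varepsilon(n)=\varepsilon+(1-\varepsilon)\cT x_\varepsilon(n),\qquad m_\varepsilon(n)=\varepsilon+(1-\varepsilon)\cT_0x_\varepsilon(n).
\end{equation}

For two distribution functions, put $\Delta(t)=\frac1t\int_0^t|x-\tilde x|$. Coupling dates by quantiles gives $\E|\xi_j-\tilde\xi_j|=\Delta(t)$. Hence, with $C_1=2L\,\E K$,
\begin{align}
|\cT x(t)-\cT\tilde x(t)|&\leq L\Delta(t),\label{eq:lip}\\
|(\cT-\cL)x(t)-(\cT-\cL)\tilde x(t)|&\leq C_1\max\{x(t-),\tilde x(t-)\}\,\Delta(t).\label{eq:quad}
\end{align}
For \eqref{eq:quad}, replace the $K$ coordinates one at a time. The function $G(\sum_j\xi_j/d)-\sum_jG(\xi_j/d)$ is $(2L/d)$-Lipschitz in each coordinate, and does not depend on it when all the others vanish. Given $K$, some other coordinate is nonzero with probability at most $K\max\{x(t-),\tilde x(t-)\}$, independently of the one being replaced.

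Taking $\tilde x=0$ gives $\cT x(t)\leq Lx(t-)$ and $|(\cT-\cL)x(t)|\leq C_1x(t-)^2$. Also, $\cT x$ is nondecreasing and $L$-Lipschitz in $\log t$. The same statements hold for the root operators, with $\E K_0$ in place of $\E K$.

\medskip\noindent\emph{Step 2: the linear equation.} Let $y$ vanish on $(0,1)$, be constant on each $[n,n+1)$, and satisfy $y(n)=1+\cL y(n)$. By induction $y$ is nondecreasing. I claim that $y(t)/t^\eta\to c_0\in(0,\infty)$.

Write $\cL y(t)=\int_{(0,t]}\big(\int_{u/t}^1\kappa\big)\,dy(u)$. Since $\kappa\leq L$ and $y$ jumps only at integers, $0\leq\cL y(t)-\cL y(\lfloor t\rfloor)\leq Ly(t)/t$. So $Z=y-\cL y$ satisfies $1-Ly(t)/t\leq Z(t)\leq1$ for $t\geq1$. The function $Y(v)=e^{-\eta v}y(e^v)$ solves
\[
Y(v)=e^{-\eta v}Z(e^v)+\int_0^vY(v-u)\nu(u)\,du,\qquad\nu(u)=e^{-(\eta+1)u}\kappa(e^{-u}),
\]
and $\nu$ is a probability density with finite mean. By the key renewal theorem (Feller, 1971, XI.1), the locally bounded solution of such an equation has a finite limit if the forcing term is directly Riemann integrable. Comparison with the forcing term $e^{-\eta v}$ shows that $Y$ is bounded. The actual forcing term is therefore $O(e^{-\eta v}+e^{-v})$. It is continuous almost everywhere, so the theorem applies and $Y$ has a limit $c_0$.

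To see that $c_0>0$, fix $\eta'\in(\max\{0,\eta-1\},\eta)$ and let $w(t)=(t^\eta+t^{\eta'})\mathbf 1\{t\geq1\}$. Since $\Lambda(\eta')>1$, there is $n_0$ such that
\[
\cL w(n)\geq n^\eta+\Lambda(\eta')n^{\eta'}-2L\geq w(n+1)\qquad(n\geq n_0).
\]
Choose $\delta>0$ with $y\geq\delta w$ on $(0,n_0)$. Induction extends this inequality to all $t$, so $c_0\geq\delta$.

\medskip\noindent\emph{Step 3: early growth.} Choose $C_0$ with $y(t)\leq C_0t^\eta$ for all $t$, and let $M=(C_1+L)(C_0+1)^2/(1-\Lambda(2\eta))$. I claim that
\begin{equation}\label{eq:error}
|x_\varepsilon(t)-\varepsilon y(t)|\leq M(\varepsilon t^\eta)^2\qquad\text{whenever }\varepsilon t^\eta\leq1/M .
\end{equation}
It is enough to treat integers, and the difference is zero at $n=1$. For $n\geq2$,
\[
x_\varepsilon(n)-\varepsilon y(n)=\cL(x_\varepsilon-\varepsilon y)(n)+(\cT-\cL)x_\varepsilon(n)-\varepsilon\cT x_\varepsilon(n).
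\]
By the induction hypothesis, the first term is at most $M\Lambda(2\eta)(\varepsilon n^\eta)^2$ in absolute value, and $\varepsilon\leq x_\varepsilon(n-1)\leq(C_0+1)\varepsilon n^\eta$. The other two terms contribute at most $(C_1+L)x_\varepsilon(n-1)^2$. The choice of $M$ gives \eqref{eq:error}.

By \eqref{eq:rec}, $m_\varepsilon(n)=\varepsilon+(1-\varepsilon)\varepsilon\cL_0y(n)+O((\varepsilon n^\eta)^2)$ in this range. Dominated convergence gives $\cL_0y(n)/n^\eta\to c:=c_0\Lambda_0(\eta)>0$. This proves part 1.

\medskip\noindent\emph{Step 4: the limit curve.} Let $X_\varepsilon(\tau)=x_\varepsilon(\tau\varepsilon^{-1/\eta})$. By Helly's theorem, every sequence $\varepsilon\to0$ has a subsequence along which $X_\varepsilon$ converges almost everywhere to a nondecreasing right-continuous $X$. By \eqref{eq:error}, $X(\tau)=c_0\tau^\eta+O(\tau^{2\eta})$ near zero. The operator $\cT$ commutes with rescaling time. So \eqref{eq:rec}, \eqref{eq:lip} and the Lipschitz property in $\log t$ give $X=\cT X$.

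Let $X$ and $\tilde X$ be two such limits. Then $A=\sup_{0<\tau\leq\tau_0}\tau^{-2\eta}|X(\tau)-\tilde X(\tau)|$ is finite, and \eqref{eq:quad} gives $A\leq(\Lambda(2\eta)+O(\tau_0^\eta))A$. Hence $A=0$ for small $\tau_0$. By \eqref{eq:lip} and Gronwall's inequality, $X=\tilde X$ beyond $\tau_0$ as well. The limit is thus unique, and the second equation in \eqref{eq:rec} gives part 2 with $\Phi=\cT_0X$. This function is continuous and nondecreasing, and $\Phi(\tau)=\cL_0X(\tau)+O(\tau^{2\eta})=c\tau^\eta+O(\tau^{2\eta})$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:product}}
\begin{proof}
With $u=v_L-H_i$, the threshold is $(1-s_p)u/(v_H-v_L+(2-s_p)u)$. So $G$ has a bounded density, with $G'(0+)=(v_H-v_L)/(1-s_p)$. As $k\to\infty$,
\[
\Lambda(\sigma)=\frac{k-1}{k+1}\int_0^1G'\Big(\frac{1-r}{k+1}\Big)r^\sigma dr\to\frac{G'(0+)}{1+\sigma}.
\]
If $G'(0+)>1$, the cascade condition therefore holds for large $k$, and monotonicity in $\sigma$ gives $\eta\to G'(0+)-1$. The limits for the radical and incremental products are $3$ and $1$.

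For $k=3$, both products have thresholds below $\frac14$, so $\Lambda(0+)=2$ and $\Lambda(3)=2\,\E[(1-4\tilde q)^3]$. The radical product has $\tilde q=u/(4+3u)\geq u/7$. Hence $\Lambda(3)<7/8$ and $\eta<3$. The incremental product has $\tilde q=u/(2+21u)\leq1/23$. Hence $\Lambda(3)\geq2(19/23)^3>1$ and $\eta>3$.
\end{proof}

\end{document}
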